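# How Hard Is It to Learn the Smallest Commutative DFA?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm CRPNI of Cano Gómez and Álvarez infers commutative regular languages in the form of products of unary automata, which can be far larger than the minimal DFA. We study the cost of removing this overhead over a fixed alphabet of $k\ge2$ letters. Deciding whether a sample is consistent with a commutative DFA of at most $n$ states is NP-complete, already for two letters, and it stays hard with an additive slack of $n^{1-\varepsilon}$ states. The problem can be solved in time $2^{O(n^{1-1/k}\log n)}$ times a polynomial in the sample size. Under the Exponential Time Hypothesis, the exponent $1-1/k$ is optimal for every $k$. We also prove, unconditionally, that the VC dimension and the optimal mistake bound of commutative DFAs with $n$ states are
$$n+\Theta\big((n\log\log n)^{1-1/k}(\log n)^{1/k}\big).$$

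## 1 Introduction

Finding a smallest DFA that agrees with given positive and negative examples is NP-hard, by a classical theorem of Gold [5]. One may hope to do better when the target belongs to a known subclass of the regular languages. For commutative languages, Cano Gómez and Álvarez [3] gave the algorithm CRPNI, whose hypotheses are products of one unary automaton per letter. They observed that these products need not be minimal, and asked how their size compares with that of the minimal DFA. Over $k$ letters, a language with an $n$-state DFA may need a product with $n^k$ states [6]. The natural improvement of CRPNI would therefore return a smallest consistent commutative DFA. This article shows how far such an improvement can go when $k$ is fixed.

The closest earlier results are the following. Abe [1] learns commutative DFAs with $O(n^kk\log n)$ mistakes and obtains PAC learnability, using hypotheses from a different class of representations. He also proves a lower bound on the VC dimension that is linear in $n$. Ishigami and Tani [8] show that this dimension is $(1+o(1))n$ for fixed $k$. The inapproximability proof of Pitt and Warmuth [11] uses counter-like automata, but over an alphabet that grows with the instance, and coding those letters in binary destroys commutativity. To our knowledge, neither the complexity of the commutative consistency problem over a fixed alphabet nor the order of the second term of the VC dimension was known.

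Section 2 contains the definitions and a way of describing a commutative language by few rewriting rules.

Section 3 treats running time. We prove that the consistency problem is NP-complete for every $k\ge2$, and hard even with a slack of $n^{1-\varepsilon}$ states. Under the Exponential Time Hypothesis (ETH), it has no algorithm whose dependence on $n$ is $2^{o((n/\log n)^{1-1/k})}$. We then give an algorithm that matches this bound up to logarithmic factors in the exponent. The same algorithm achieves a slack of $\varepsilon n$ states in quasi-polynomial time, for fixed $\varepsilon$.

Section 4 treats the amount of data. We determine the second term of the VC dimension up to a constant factor. For two letters it is $\sqrt{n\log n\log\log n}$.

## 2 Preliminaries

The alphabet $\Sigma=\{a_1,\dots,a_k\}$ is fixed, with $k\ge 2$, and implicit constants may depend on $k$. Logarithms are binary. In asymptotic estimates $n$ is assumed large. We put
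$$\alpha=1-\frac1k,\qquad \Phi(n)=(n\log\log n)^{\alpha}(\log n)^{1/k}.$$

### 2.1 Languages, Automata and Samples

All DFAs are complete. A DFA is *commutative* if $\delta(q,ab)=\delta(q,ba)$ for all states $q$ and letters $a,b$. A language is *commutative* if it is closed under permuting the letters of its words. A regular language is commutative exactly when its minimal DFA is.

We identify a commutative language with the set $X\subseteq\mathbb N^k$ of letter-count vectors of its words. Vectors are ordered coordinatewise by $\le$, and $|u|$ is the sum of the coordinates of $u$. A *down-set* is a subset of $\mathbb N^k$ that is closed downwards. The *residual* of $X$ at $u$ is
$$X-u=\{v\in\mathbb N^k\mid u+v\in X\},$$
and we write $u\sim_X u'$ if $X-u=X-u'$. This relation is compatible with addition. The number $\mathrm{sc}(X)$ of distinct residuals is the number of states of the minimal DFA. Let $\mathcal C_n$ be the class of commutative languages with $\mathrm{sc}(X)\le n$.

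A *sample* $D=(D_+,D_-)$ is a pair of finite sets of words such that no word of $D_+$ is a permutation of a word of $D_-$. Words are written out in full, and $\|D\|$ is the length of the resulting description. A DFA is *consistent* with $D$ if it accepts all of $D_+$ and none of $D_-$. We write $\mathrm{opt}(D)$ for the least number of states of a consistent commutative DFA.

The automata called CDFAs in [3] are the special commutative DFAs that are products of $k$ unary automata. A smallest consistent automaton of that form can be found in polynomial time: each factor is given by a tail length and a period, and no factor needs more than $\|D\|+1$ states. The hardness proved below is thus caused by giving up the product form.

### 2.2 Rewriting Rules for Commutative Languages

Order $\mathbb N^k$ first by $|u|$ and then lexicographically, and call this order $\prec$. It is compatible with addition, and every vector has finitely many predecessors. For $X\in\mathcal C_n$, let $\rho(u)$ be the $\prec$-least vector equivalent to $u$, and let $S=\rho(\mathbb N^k)$. These are the usual normal forms of a congruence on $\mathbb N^k$.

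Clearly $|S|\le n$. Moreover $S$ is a down-set, since $\rho(u)\prec u$ implies $\rho(u)+v\prec u+v$, and these two vectors are equivalent. In particular $S\subseteq[0,n)^k$.

For $P\subseteq\mathbb N^k$ let
$$\mathrm{Irr}(P)=\{u\in\mathbb N^k\mid \text{no } p\in P \text{ satisfies } p\le u\}.$$
Suppose that $P\cap S=\emptyset$. Each $p\in P$ gives a *rule* $p\to\rho(p)$, which rewrites $p+v$ into the smaller equivalent vector $\rho(p)+v$. Rewriting always ends in $\mathrm{Irr}(P)$. Hence **$X$ is determined by these rules together with $X\cap\mathrm{Irr}(P)$.** No confluence is needed for this.

We shall trade the number of rules against the size of $\mathrm{Irr}(P)$. Part (a) of the next proposition is essentially the known bound on the number of generators of a monomial ideal of given colength [2]. We include it because the same construction gives it.

**Proposition 1.** *Let $S$ be a nonempty down-set with $|S|\le n$, and let $0<\varepsilon\le1$. For each of the following conditions there is a set $P\subseteq[0,2n)^k\setminus S$ that satisfies it and has $\mathrm{Irr}(P)\subseteq[0,2n)^k$.*

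* *(a) $|P|=O(n^\alpha)$ and $|\mathrm{Irr}(P)|\le n$.*
* *(b) $|P|=O(\varepsilon^{1-k}\log^k n)$ and $|\mathrm{Irr}(P)|\le(1+\varepsilon)n$.*
* *(c) $|P|=O(\Phi(n)/\log n)$ and $|\mathrm{Irr}(P)|\le n+O(\Phi(n))$.*

*Proof.* Partition $\mathbb N^k$ into the *cells*
$$B_j=\prod_{i=1}^k\,[2^{j_i}-1,\;2^{j_i+1}-1),\qquad j\in\mathbb N^k .$$
The cell $B=B_j$ has $V_B=2^{|j|}$ points, and its longest side is $W_B=\max_i2^{j_i}$. Call a cell *live* if it meets $S$, and *dead* otherwise.

The least point of a live cell $B$ lies in $S$, and exactly $V_B$ points are less than or equal to it. So $V_B\le n$, and there are at most $(\log n+1)^k$ live cells. The coordinatewise map $u\mapsto\lfloor u/2\rfloor$ sends each point of a cell to a point less than or equal to the least point of that cell. It therefore sends live cells into $S$. As it is $2^k$-to-one,
$$\sum_{B\text{ live}}V_B\le2^kn.\tag{1}$$

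*The construction.* Let $\nu=\lfloor\log n\rfloor+1$. Put into $P$ the least point of every dead cell $B_j$ with $j\in[0,\nu]^k$. A cell with some $j_i=\nu$ is dead, so every point of every dead cell dominates a point of $P$. Thus $\mathrm{Irr}(P)$ lies in the union of the live cells. This union and the points just chosen lie in $[0,2n)^k$.

For each live cell $B$ we shall choose a power of two $t_B\ge1$. Cut the $i$-th side of $B$ into $\min(t_B,2^{j_i})$ equal intervals, which divides $B$ into a grid of congruent *bricks*. Among the bricks of $B$ disjoint from $S$, take those that are minimal in the grid, and add their least points to $P$. Each grid line parallel to a longest side contains at most one such brick. Therefore
$$|P|\le(\log n+2)^k+\sum_{B\text{ live}}\min\big(t_B^{k-1},\,V_B/W_B\big).\tag{2}$$

A point of $\mathrm{Irr}(P)\setminus S$ must lie in a *mixed* brick, one that meets both $S$ and its complement. If $t_B\ge W_B$, the bricks of $B$ are single points and none is mixed.

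Otherwise let $I=\{i\mid 2^{j_i}>t_B\}$, which is nonempty. Partition the grid into diagonals, where one step along a diagonal advances by one brick in every direction of $I$. Bricks have width one in the other directions. So the least point of a brick dominates every point of the earlier bricks on its diagonal, and each diagonal contains at most one mixed brick. Each diagonal starts in the first layer of some direction of $I$, and these layers have at most $kV_B/t_B$ points in total. Therefore
$$|\mathrm{Irr}(P)|\le n+\sum_{B\text{ live},\ t_B<W_B}kV_B/t_B.\tag{3}$$

We need one more count. Given $T\ge1$, define the *defect* of a cell $B=B_j$ with $W_B\le T$ as $s=\sum_i(\lfloor\log T\rfloor-j_i)$. The summands are nonnegative integers. Hence
$$\text{at most }(s+1)^{k-1}\text{ cells have defect }s,\text{ and they have }V_B=2^{k\lfloor\log T\rfloor-s}\le T^k2^{-s}.\tag{4}$$

*(a)* Take $t_B=W_B$ and $T=n^{1/k}$. By (1), the cells with $W_B>T$ contribute at most $2^kn^\alpha$ to (2). For the other cells we use $V_B/W_B\le V_B^\alpha$. By (4), they contribute at most $\sum_{s\ge0}(s+1)^{k-1}(n2^{-s})^\alpha=O(n^\alpha)$. The sum in (3) is empty.

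*(b)* Let every $t_B$ be the least power of two that is at least $k2^k/\varepsilon$, and apply (1), (2) and (3).

*(c)* Take $T=n^{1/k}\log n$. If $W_B>T$, set $t_B=W_B$. Such cells contribute $O(n^\alpha/\log n)$ to (2) and nothing to (3).

Call the other live cells *short*. For a short cell, let $t_B\ge1$ be the least power of two with $t_B^k\ge V_B/\log n$. Then
$$t_B^{k-1}\log n+kV_B/t_B=O\big(\log n+V_B^\alpha(\log n)^{1/k}\big).$$
The terms $\log n$ add up to $O(\log^{k+1}n)$. So it suffices to prove
$$\sum_{B\text{ short}}V_B^\alpha=O\big((n\log\log n)^\alpha\big).\tag{5}$$

Let $s_0=\lceil2k\log\log n\rceil$. A cell of defect $s>s_0$ has $V_B\le n(\log n)^k2^{-s}\le n2^{-s/2}$. By (4), all these cells contribute $O(n^\alpha)$ to (5).

Among the remaining short cells, at most $G=(s_0+1)^{k-1}$ have any given volume, and all volumes are powers of two. Those with $V_B\le n/G$ contribute $O(G(n/G)^\alpha)=O(n^\alpha G^{1/k})$, by summing a geometric series. Those with $V_B>n/G$ satisfy $V_B^\alpha\le V_B(G/n)^{1/k}$, so by (1) they contribute at most $2^kn^\alpha G^{1/k}$. Since $G^{1/k}=(s_0+1)^\alpha$, this proves (5). $\square$

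## 3 Inference of Smallest Commutative DFAs

We begin with the negative results. The reduction has two steps: from satisfiability to a problem on prefixes of partial words, and from there to commutative samples. To obtain the right exponent we need linearly many partial words, each of logarithmic length.

### 3.1 Completing Partial Words

A *partial word* is a word over $\{0,1,?\}$. A *completion* of a family of partial words replaces each occurrence of $?$ independently by $0$ or $1$. Its *cost* is the number of distinct nonempty prefixes of the resulting words. Two partial words of equal length are *incompatible* if at some position one has $0$ and the other has $1$.

**Proposition 2.** *Let $\varphi$ be a 3-CNF formula with $m$ clauses, and let $N\ge13m$ and $R\ge0$. In time polynomial in $N+R$ one can compute $N$ pairwise incompatible partial words, all beginning with $1$ and of the same length $h=R+O(\log N)$, and an integer $K$ with $N\le K\le hN$, such that:*

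* *if $\varphi$ is satisfiable, some completion has cost $K$;*
* *otherwise every completion has cost greater than $K+R$.*

*Proof.* We first normalise $\varphi$ by the standard cycle of implications (cf. [12]). For a variable $x$ with $s$ occurrences, introduce new variables $x_1,x_1',\dots,x_s,x_s'$. Form a formula $\psi$ with three types of clauses.

1. The clauses of $\varphi$, in which the literal at the $i$-th occurrence of $x$ is replaced by $x_i$ if it is positive and by $x_i'$ if it is negative.
2. The clauses $x_i\vee x_i'$.
3. The clauses $\neg x_i'\vee\neg x_{i+1}$, with indices modulo $s$.

Types 2 and 3 together say exactly that all $x_i$ are equal and that $x_i'=\neg x_i$. So $\psi$ is satisfiable if and only if $\varphi$ is. Clauses of the same type have no variable in common. Put $\sigma_1=\sigma_2=1$ and $\sigma_3=0$. A clause of type $c$ holds exactly when one of its variables has value $\sigma_c$.

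There are at most $6m$ variables and $7m$ clauses. Add unused variables until the total is $N$, and number these objects from $1$ to $N$. Let $\langle\cdot\rangle$ denote the number of an object, written with $b=\lceil\log(N+1)\rceil$ bits. For a variable $v$, let $C_c(v)$ be the clause of type $c$ that contains $v$; if there is none, put $\langle C_c(v)\rangle=0^b$. For each variable $v$, and each clause $C$ of type $c$, define
$$
\begin{aligned}
w_v&=1\ \langle v\rangle\langle C_1(v)\rangle\langle C_2(v)\rangle\langle C_3(v)\rangle\ ?\ \ 1^R\ \ 111,\\
w_C&=1\ \ ?^{cb}\,\langle C\rangle\,?^{(3-c)b}\ \ \sigma_c\ \ 1^R\ \ 1^{c-1}0^{4-c}.
\end{aligned}
$$
These words have length $h=4b+R+5$. Call their first $4b+2$ letters the *head* and their last three letters the *tail*. Two variable words conflict in the block $\langle v\rangle$. Two clause words of the same type conflict in the block $\langle C\rangle$. All other pairs conflict in the tail. So the words are pairwise incompatible.

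The number $K_0$ of distinct nonempty prefixes of the completed variable words does not depend on the completion. Indeed, their prefixes of length at most $4b+1$ contain no $?$, and their longer prefixes contain $\langle v\rangle$ and are pairwise distinct.

A completed clause word of type $c$ has $4-c$ prefixes that reach the first $0$ of its tail. Call them *private*. By the conflicts just listed, a private prefix is a prefix of no other word in the family. Set
$$K=K_0+\sum_C\big(4-\mathrm{type}(C)\big).$$
Then $N\le K\le hN$.

Suppose that $\psi$ has a satisfying assignment. Replace the $?$ of each $w_v$ by the value of $v$. For a clause $C$ of type $c$, choose a variable $v$ of $C$ with value $\sigma_c$. Since $C_c(v)=C$, the head of $w_C$ can be completed to the head of the completed $w_v$. Every non-private prefix of the clause word is then a prefix of that variable word. The cost is $K$.

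Suppose that $\psi$ is unsatisfiable, and take any completion. Its variable words define an assignment, and this assignment falsifies some clause $C$, say of type $c$. If the completed head of $w_C$ were that of some $w_v$, then $v$ would occur in $C$ and have value $\sigma_c$, which is impossible. So the $R+1$ prefixes of the completed $w_C$ with lengths $4b+2,\dots,4b+2+R$ are prefixes of no variable word. They are also shorter than all private prefixes. The cost is at least $K+R+1$. $\square$

### 3.2 Hardness of the Inference Problem

We now write the partial words along the boundary of a stretched simplex. The construction makes equal prefixes give equal residuals, however far apart the two words are written, while no two interior points can share a state. Let
$$Y_d=\{y\in\mathbb N^{k-1}\mid |y|\le d\}.$$

**Proposition 3.** *Let $(w_y)_{y\in Y_d}$ be pairwise incompatible partial words of length $h$ that begin with $1$, and let $\pi$ be the least cost of a completion. In time polynomial in $d+h$ one can compute a sample $D$ such that*
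$$\mathrm{opt}(D)=1+A+\pi,\qquad\text{where } A=h\sum_{y\in Y_d}(d-|y|).$$

*Proof.* Write the points of $\mathbb N^k$ as $u=(y,z)$, with $y\in\mathbb N^{k-1}$ and $z\in\mathbb N$. Put $H=h(d+1)$ and define the *depth*
$$e(u)=H-h|y|-z.$$
A point of positive depth has $y\in Y_d$ and $|u|<H$. For each $y\in Y_d$ and $1\le i\le h$, exactly one point $(y,z)$ has depth $i$. Label it with the $i$-th letter of $w_y$. Label all other points $0$.

For each $u$ with $|u|<2H$, put the word $a_1^{u_1}\cdots a_k^{u_k}$ into $D_+$ if its label is $1$, and into $D_-$ if its label is $0$. Points labelled $?$ are left out.

A completion $(\bar w_y)$ defines the finite set $X$ of points whose completed label is $1$. We count its residuals. Points of nonpositive depth give the empty residual. If $e(u)\ge1$, the largest $z'$ with $(0,z')\in X-u$ is $e(u)-1$, because every word begins with $1$. In that case the residual is nonempty and determines the depth. Two cases remain for $u=(y,z)$.

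* Let $1\le e(u)\le h$. Adding $(y',z')$ with $y'\ne0$ makes the depth nonpositive. So $X-u$ consists of the points $(0,z')$ with $0\le z'<e(u)$ for which letter number $e(u)-z'$ of $\bar w_y$ is $1$. This residual determines, and is determined by, the prefix of $\bar w_y$ of length $e(u)$. The number of such residuals is the cost of the completion.
* Let $e(u)>h$. Then the points $(0,z')$ of $X-u$ determine the whole word $\bar w_y$. By incompatibility, this word determines $y$, and $y$ and the depth determine $u$. So these points have pairwise distinct residuals. There are $A$ of them.

Thus $\mathrm{sc}(X)$ equals $1+A$ plus the cost of the completion. Since $X$ is consistent with $D$, we get $\mathrm{opt}(D)\le1+A+\pi$.

Conversely, let $X'$ be any commutative regular language consistent with $D$. Fill in each $?$ according to membership of its point in $X'$, and let $X$ be the finite set defined by this completion. Then $X$ and $X'$ agree on all points $u$ with $|u|<2H$.

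Every residual of $X$ occurs at a point with $|u|\le H$; the empty one occurs at $(0,H)$. Two distinct residuals of $X$ differ at some $v$ with $|v|<H$. So the residuals of $X'$ at the same two points also differ at $v$. Hence $\mathrm{sc}(X')\ge\mathrm{sc}(X)\ge1+A+\pi$. $\square$

*Example 3.1.* Take $\Sigma=\{a,b\}$, $d=1$, $w_0=1?0$ and $w_1=111$. Then $D_+=\{b^5,a,ab,ab^2\}$, the word $b^4$ is left out, and all other words $a^yb^z$ with $y+z<12$ are negative. Accepting $b^4$ allows it to share a state with $ab$, and gives 8 states. Rejecting it forces at least 9.

We use ETH in the form given by the sparsification lemma [7]: satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$. The bound $n$ is written in unary.

**Theorem 1.** *Fix $k\ge2$ and $0<\varepsilon<1$.*

1. *Deciding whether $\mathrm{opt}(D)\le n$ is NP-complete. It is NP-hard even to distinguish $\mathrm{opt}(D)\le n$ from $\mathrm{opt}(D)>n+n^{1-\varepsilon}$.*
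2. *Under ETH, no algorithm decides whether $\mathrm{opt}(D)\le n$ in time $2^{o((n/\log n)^{1-1/k})}\,\|D\|^{O(1)}$.*

*Proof.* For membership in NP, guess the DFA and check commutativity and consistency.

Given $\varphi$ with $m$ clauses, choose the least $d$ such that
$$N:=|Y_d|=\binom{d+k-1}{k-1}\ge13m.$$
Then $d=O(m^{1/(k-1)})$. Also $N=O(m)$, since $|Y_d|\le k|Y_{d-1}|$. Apply Proposition 2 and then Proposition 3, and put $n=1+A+K$. If $\varphi$ is satisfiable then $\mathrm{opt}(D)\le n$, and otherwise $\mathrm{opt}(D)>n+R$. The reduction takes time polynomial in $m+R$, and
$$m\le n\le1+h(d+1)N=O\big((R+\log m)\,m^{k/(k-1)}\big).$$

For part 1, take $R=m^\gamma$ with a fixed integer $\gamma>2/\varepsilon$. Then $n=O(m^{\gamma+2})$ and $(\gamma+2)(1-\varepsilon)<\gamma$. So $n^{1-\varepsilon}\le R$ for large $m$.

For part 2, take $R=0$. Then $n/\log n=O(m^{k/(k-1)})$, that is, $(n/\log n)^{1-1/k}=O(m)$. An algorithm as in the statement would decide $\varphi$ in time $2^{o(m)}$. $\square$

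The argument of Pitt and Valiant [10] turns this into a statement about learning.

**Corollary 1.** *Fix $k\ge2$ and $0<\varepsilon<1$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm, given $n$, PAC learns $\mathcal C_n$ by commutative DFAs with at most $n+n^{1-\varepsilon}$ states.*

*Proof.* Given an instance of Theorem 1(1), run the learner within its time bound on the uniform distribution over $D_+\cup D_-$. Ask for error less than $1/|D_+\cup D_-|$ with probability at least $1/2$. Accept if the output is a consistent commutative DFA with at most $n+n^{1-\varepsilon}$ states. Positive instances are accepted with probability at least $1/2$, and negative instances never are. $\square$

### 3.3 Description of a Nearly Optimal Algorithm

The algorithm searches over sets of rules. Besides $D$ and $n$, it receives a bound $r$ on the number of rules and a bound $q$ on the number of states.

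**Algorithm 1.** For each set of at most $r$ rules $p\to p'$, with $p,p'\in[0,2n)^k$ and $p'\prec p$, do the following.

1. Let $P$ be the set of left-hand sides. Discard the candidate unless $P$ meets every coordinate axis and $|\mathrm{Irr}(P)|\le q$.
2. Take $\mathrm{Irr}(P)$ as the set of states and $0$ as the initial state. Define $\delta(u,a_i)$ by increasing the $i$-th coordinate of $u$ by one and then rewriting, in any fixed way, until no rule applies.
3. Merge $\delta(u,ab)$ with $\delta(u,ba)$ for all states $u$ and letters $a,b$. Propagate the merges until the automaton is deterministic.
4. If no state is reached by both a positive and a negative word, make the states reached by $D_+$ final and return the automaton.

If no candidate succeeds, report failure.

### 3.4 Correctness and Running Time

**Theorem 2.** *Fix $k\ge2$.*

1. *In time $2^{O(n^{1-1/k}\log n)}\|D\|^{O(1)}$ one can decide whether $\mathrm{opt}(D)\le n$ and, if so, find a consistent commutative DFA with at most $n$ states.*
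2. *If $\mathrm{opt}(D)\le n$ and $0<\varepsilon\le1$, a consistent commutative DFA with at most $(1+\varepsilon)n$ states can be found in time $2^{O(\varepsilon^{1-k}\log^{k+1}n)}\|D\|^{O(1)}$.*

*Proof.* Any output of Algorithm 1 is commutative and consistent, and has at most $q$ states.

There are $2^{O(r\log n)}$ candidates. If $P$ meets every axis, then $\mathrm{Irr}(P)\subseteq[0,2n)^k$. Rewriting in step 2 strictly decreases $\prec$ and stays among the polynomially many vectors $u$ with $|u|\le2kn$. So each candidate takes time polynomial in $n+\|D\|$.

Now let $X\in\mathcal C_n$ be consistent with $D$, and let $S$ be its set of normal forms. Choose $r$, $q$ and $P$ as in Proposition 1(a) for part 1, and as in Proposition 1(b) for part 2. The rules $p\to\rho(p)$ with $p\in P$ form one of the candidates. Since $\mathrm{Irr}(P)$ is finite, $P$ meets every axis, and the candidate passes step 1.

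These rules preserve $\sim_X$. So in step 2 every word reaches a state equivalent to its letter-count vector. On the states, $\sim_X$ is compatible with $\delta$ and identifies $\delta(u,ab)$ with $\delta(u,ba)$. Step 3 computes the least equivalence relation with these two properties, so it merges only $\sim_X$-equivalent states. Thus no positive and negative words reach the same state, and the candidate succeeds. $\square$

By part 2, the slack $n^{1-\varepsilon}$ in Theorem 1(1) cannot be replaced by $\varepsilon n$, unless every problem in NP has a quasi-polynomial algorithm.

## 4 VC Dimension and Number of Mistakes

We now disregard running time. A set is *shattered* by $\mathcal C_n$ if each of its subsets is its intersection with a member of $\mathcal C_n$. The dimension $\mathrm{VC}(\mathcal C_n)$ is the largest size of a shattered set. Let $\mathrm{MB}(\mathcal C_n)$ be the least worst-case number of mistakes of a deterministic on-line predictor for $\mathcal C_n$. Littlestone [9] showed that every finite class $\mathcal C$ satisfies
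$$\mathrm{VC}(\mathcal C)\le\mathrm{MB}(\mathcal C)\le\log|\mathcal C|.\tag{6}$$

The lower bound starts from a familiar fact about finite languages (cf. [4]): residuals confined to a small set have few possible values, so most of them coincide. We build a down-set with many corners of logarithmic volume. Corners of different shapes can be used simultaneously, and this produces the factor involving $\log\log n$.

**Proposition 4.** *There is a down-set $\Delta$ with $n+\Omega(\Phi(n))$ points such that every subset of $\Delta$ belongs to $\mathcal C_n$.*

*Proof.* Let $\beta=2^\ell$ be the largest power of two not exceeding $\frac14\log n$. A *shape* is a vector $w$ of $k$ powers of two, each at least $1$, whose product is $\beta$. The number of shapes is
$$J=\binom{\ell+k-1}{k-1}=\Theta\big((\log\log n)^{k-1}\big).$$
Put $t=\big\lfloor\frac12(n/(J\beta))^{1/k}\big\rfloor$. The coordinate sum takes at most $kt$ values on $[t,2t)^k$. So there is a set $Z\subseteq[t,2t)^k$ of at least $t^{k-1}/k$ vectors with the same sum. For each shape $w$ and each $z\in Z$, define the box
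$$E(w,z)=\prod_{i=1}^k\,[w_iz_i,\;w_i(z_i+1)).$$

We claim that if $(w,z)\ne(w',z')$, then no $u\in E(w,z)$ and $u'\in E(w',z')$ satisfy $u\le u'$.

* If $w=w'$, there is an $i$ with $z_i>z_i'$. Then $u_i\ge w_i(z_i'+1)>u_i'$.
* If $w\ne w'$, there is an $i$ with $w_i\ge2w_i'$. Then $u_i\ge w_it\ge2tw_i'>u_i'$.

This proves the claim. In particular the boxes are disjoint, and their total number of points is
$$M=J\beta|Z|=\Omega\big(n^\alpha(J\beta)^{1/k}\big)=\Omega(\Phi(n)).$$
Note that $J2^\beta\le Jn^{1/4}=o(M)$, since $\alpha\ge1/2$.

Let $\Delta_0$ be the down-set generated by the boxes. It is contained in $\bigcup_w\prod_i[0,2tw_i)$, so $|\Delta_0|\le J\beta(2t)^k\le n$. Extend $\Delta_0$ by consecutive points of the first axis to a down-set $\Delta$ with exactly $n+M-J2^\beta$ points.

Let $u\in E(w,z)$, and let $v\in\Delta$ with $v\ge u$. All coordinates of $u$ are positive, so $v$ is not on the first axis, and $v\in\Delta_0$. Hence $u\le v\le u'$ for a point $u'$ of some box. By the claim that box is $E(w,z)$, and so $v\in E(w,z)$.

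Now take any $X\subseteq\Delta$. By the previous paragraph, its residual at a point of a box of shape $w$ is a subset of $\prod_i[0,w_i)$. Over all shapes there are at most $J2^\beta$ such subsets. They include the empty set, which is the residual at every point outside $\Delta$. Each of the remaining $|\Delta|-M$ points contributes at most one further residual. Thus
$$\mathrm{sc}(X)\le|\Delta|-M+J2^\beta=n.\qquad\square$$

Proposition 1(c) shows that no construction does better, up to a constant factor in the second term, even with infinite languages.

**Theorem 3.** *For fixed $k\ge2$, each of $\mathrm{VC}(\mathcal C_n)$, $\mathrm{MB}(\mathcal C_n)$ and $\log|\mathcal C_n|$ is*
$$n+\Theta\big((n\log\log n)^{1-1/k}(\log n)^{1/k}\big).$$

*Proof.* Proposition 4 gives $\mathrm{VC}(\mathcal C_n)\ge n+\Omega(\Phi(n))$.

For the upper bound, apply Proposition 1(c) to the normal forms of a language $X\in\mathcal C_n$. By Section 2.2, $X$ is determined by $O(\Phi(n)/\log n)$ rules together with a subset of $\mathrm{Irr}(P)$. Each rule is a pair of points of $[0,2n)^k$, so there are $2^{O(\Phi(n))}$ choices for the rules. For each choice that arises, there are at most $2^{n+O(\Phi(n))}$ choices for the subset. Hence $\log|\mathcal C_n|\le n+O(\Phi(n))$. The theorem follows from (6). $\square$

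## 5 Conclusions

Over a fixed alphabet, the product form used by CRPNI makes the search for a smallest consistent hypothesis polynomial. Without that form the search is NP-hard from two letters on. Under ETH its cost is $2^{n^{1-1/k\pm o(1)}}$, up to a polynomial in the sample size. These lower bounds concern consistency and PAC learning with small commutative hypotheses. They do not exclude identification in the limit, or prediction with other hypotheses as in [1]. The optimal number of mistakes exceeds the number of states by $\Theta(\Phi(n))$, and finite languages already attain this order.

We leave open the factor $(\log n)^{2-1/k}$ between the exponents in Theorems 1 and 2, and whether a $(1+\varepsilon)$-approximation of $\mathrm{opt}(D)$ can be found in polynomial time.

## References

1. Abe, N.: Learning commutative deterministic finite state automata in polynomial time. New Generation Computing 8, 319–335 (1991)
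2. Berman, D.: The number of generators of a colength $N$ ideal in a power series ring. Journal of Algebra 73, 156–166 (1981)
3. Cano Gómez, A., Álvarez, G.I.: Learning commutative regular languages. In: ICGI 2008. LNCS (LNAI), vol. 5278, pp. 71–83. Springer (2008)
4. Champarnaud, J.-M., Pin, J.-É.: A maxmin problem on finite automata. Discrete Applied Mathematics 23, 91–96 (1989)
5. Gold, E.M.: Complexity of automaton identification from given data. Information and Control 37, 302–320 (1978)
6. Hoffmann, S.: Commutative regular languages with product-form minimal automata. arXiv:2111.13523 (2021)
7. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63, 512–530 (2001)
8. Ishigami, Y., Tani, S.: The VC-dimensions of finite automata with $n$ states. In: ALT 1993. LNCS, vol. 744. Springer (1993)
9. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2, 285–318 (1988)
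10. Pitt, L., Valiant, L.G.: Computational limitations on learning from examples. Journal of the ACM 35, 965–984 (1988)
11. Pitt, L., Warmuth, M.K.: The minimum consistent DFA problem cannot be approximated within any polynomial. Journal of the ACM 40, 95–142 (1993)
12. Tovey, C.A.: A simplified NP-complete satisfiability problem. Discrete Applied Mathematics 8, 85–89 (1984)
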